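# Covariance Matrix Eigenvalues: Root-$T$ Estimation from Independent Non-Normal Principal Components at Small $N/T$

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how accurately the eigenvalues of an $N\times N$ covariance matrix can be estimated from $T$ iid observations when $N$ is proportional to $T$. Ledoit (1994) argued that the problem is intrinsically ill-posed. We show that in the model he used, where principal components are independent, the answer depends on how $N/T$ compares with their distance from normality.

The first part constructs an estimator. Suppose that the standardized components have bounded eighth moments and that $N/T$ is below a constant times $\delta^2$. Then every eigenvalue whose component is at distance at least $\delta$ from normality is estimated with relative error of order $T^{-1/2}$. The distributions are unknown, and the eigenvalues can be any positive numbers. The estimator involves an exhaustive search. The second part proves lower bounds. For small $\delta$, once $N/T$ exceeds a larger constant times $\delta^2$, the worst-case error of every estimator is at least of order $(\log T)^{-2}$. The same bound holds at every positive ratio $N/T$ if the independent variables contain an additive normal term and are mixed by the symmetric square root of the covariance matrix.

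# 1 Introduction

## 1.1 Overview

Sample eigenvalues are more dispersed than true ones. Ledoit (1994, Section 2.7 and Appendix A) proposed to remove this bias by inverting the Marčenko-Pastur equation, with a view to counting the factors of the Arbitrage Pricing Theory (APT). He found the inversion ill-posed, and believed that the fault lay with the statistical problem and not with the equation. He held out hope only for isolated eigenvalues.

His Assumption 4 says that the standardized principal components are iid. We show that, under this assumption and an eighth moment, the belief fails for every non-normal distribution, provided that the concentration $N/T$ is below a positive constant that depends on the distribution.

The idea is that any eigenvalue can be made isolated. Group the observations in pairs, and form their sums and differences. For normal data the two are independent. Otherwise, the sum of a component carries information about the size of its difference. By weighting the differences according to the sums, we obtain a matrix with exactly one positive eigenvalue, attached to that component. The bias of this eigenvalue can be corrected.

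Let $S$ be the sample covariance matrix and $u_i$ a true eigenvector. A statistician who knew $u_i$ would use the unbiased estimator $u_i'Su_i$, whose relative error is of order $T^{-1/2}$. Under the conditions above, we reproduce it with relative error of order $\sqrt N/T$.

We also show that the restriction on the concentration has the right order, and that it is not enough for the data to be some linear mixture of independent variables.

Section 2 presents the model. Section 3 gives the estimator and its accuracy. Section 4 gives the lower bounds, and Section 5 concludes. Appendix A lists the standard results that we use. Appendix B contains the proofs.

## 1.2 Comparison with Existing Literature

El Karoui (2008) and Ledoit and Wolf (2015) estimate the spectrum consistently by inverting the Marčenko-Pastur equation, without rates. Kong and Valiant (2017) use moments, and their error bound decays logarithmically when $N$ is proportional to $T$. Deitmar (2025) obtains nearly the rate $1/T$ for averages of functions holomorphic on a large enough domain. For the spectral distribution itself, he reports numerical evidence of a logarithmic barrier.

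Polynomial rates for individual eigenvalues are available for separated spikes or clusters; see Mestre (2008) and Bai and Yao (2012) for these models. Our bias correction is an outlier equation of the same kind. The difference is that we create the separation. Ledoit and Péché (2011) study another target, the true variance of sample eigenvectors.

Auddy and Yuan (2023) is the closest work in independent component analysis. Under a kurtosis condition, they show that the minimax angular error on the directions $u_i$ is of order $\sqrt{N/T}$. It does not vanish at fixed concentration, so our result cannot be reached by first estimating eigenvectors consistently.

Several ingredients come from that field. Yeredor (2000) and Goyal, Vempala and Xiao (2014) use reweighted covariance matrices that remain diagonal. Oja, Sirkiä and Eriksson (2006) use the symmetry of pairwise differences. Pham and Cardoso (2001) and Bi et al. (2026) exploit regimes with different variances. Our data are iid, and the regimes are built from the sample.

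The lower bounds use moment matching (Cai and Low, 2011) at Chebyshev points (Kong and Valiant, 2017). They also draw on likelihood ratios averaged over rotations (Onatski, Moreira and Hallin, 2014), hidden non-normal directions (Diakonikolas, Kane and Stewart, 2017), and second-order concentration (Bobkov, Chistyakov and Götze, 2017).

# 2 Independent Principal Components

## 2.1 Model

**Assumption 1** *The observations $x_1,\dots,x_T$ are iid copies of $x=\mathrm E[x]+U\Lambda^{1/2}z$. The matrix $U$ is orthogonal with columns $u_1,\dots,u_N$, and $\Lambda$ is diagonal with entries $\lambda_1,\dots,\lambda_N>0$. The coordinates $z_1,\dots,z_N$ of $z$ are independent, with mean zero and variance one.*

**Assumption 2** $\mathrm E[z_i^8]\le B$ *for every $i$.*

The covariance matrix is $\Sigma=U\Lambda U'$, where prime denotes transposition. The eigenvalues may be tied, crowded together, or spread over many orders of magnitude. The components may have different distributions. We write $S=(T-1)^{-1}\sum_t(x_t-\bar x)(x_t-\bar x)'$.

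## 2.2 Distance from Normality

**Definition 1** *Let $z$ be a scalar variable with mean zero and variance one, and $\tilde z$ an independent copy. Put $s=(z+\tilde z)/\sqrt2$ and $d=(z-\tilde z)/\sqrt2$. The distance of $z$ from normality is*
$$\gamma(z)=\sup_{b\in\mathbb R}\left|\mathrm E\left[(d^2-1)\,1\{s>b\}\right]\right|.$$

**Proposition 1** *$\gamma(z)=0$ if and only if $z$ is normal.*

This is the classical characterization of normality by constant regression of the sample variance on the sample mean (Kagan, Linnik and Rao, 1973).

## 2.3 Isolating an Eigenvalue

Define the vectors $s$ and $d$ in the same way from two copies of the vector $z$. Exchanging the $j$th coordinates of the two copies preserves their joint distribution. It changes the sign of $d_j$, and leaves $s$ and the rest of $d$ alone. Therefore the matrix
$$D(H)=\mathrm E\left[(dd'-I)\,1\{s\in H\}\right] \tag{1}$$
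is exactly diagonal for every set $H$. Its entries lie in $[-1,1]$.

If $H$ is a half-space defined by coordinate $i$ alone, only the $i$th diagonal entry can be nonzero, and it can be brought arbitrarily close to $\gamma(z_i)$. We cannot find this half-space accurately. But an inaccurate choice only changes the diagonal entries of (1). As long as one entry dominates, the leading eigenvector is exactly right.

# 3 Eigenvalue Estimation

## 3.1 Estimator

The estimator takes a number $\delta\in(0,1]$ as input. Discard at most three observations, and split the rest into two halves of size $2n$. In each half, a round-robin schedule gives $2n-1$ pairings, which together use every pair of observations once. Within a pairing, let $x_t^+$ and $x_t^-$ be the sum and the difference of pair $t$, divided by $\sqrt2$.

**Step 1: Search.** Use the first pairing of each half. For a half-space $H$, let $p_H$ be the fraction of the sums that fall in $H$, and put
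$$S_H=\frac1n\sum_{t=1}^n x_t^-(x_t^-)'\,1\{x_t^+\in H\}.$$
Let $S_0$ be the same matrix without the indicator. Let $\rho_1\ge\rho_2\ge\cdots$ be the values of $\rho$ for which $S_Hv=(p_H+\rho)S_0v$ has a nonzero solution, and let $v_H$ be the solution for $\rho_1$. Call $H$ *isolating* if $\rho_1\ge0.9\delta$ and $\rho_2\le0.1\delta$.

Put two isolating half-spaces in the same class if their portfolios $v_H$ have absolute correlation above $1/2$, computed with the matrix $S_0$ of the first half. Keep the classes that occur in both halves. For each such class, retain from each half its first member in a fixed list of the half-spaces with rational coefficients.

**Step 2: Correction.** Take a retained $H$, with its fraction $p_H$, from one half. Take a pairing of the *other* half. For $\zeta\in\{\delta/3,2\delta/3\}$, define the weights
$$\omega_t=1\{x_t^+\in H\}-p_H-\zeta ,$$
whose two possible values we call $\omega_{\rm in}$ and $\omega_{\rm out}$. Let $\nu_1\ge\dots\ge\nu_N$ be the eigenvalues of $n^{-1}\sum_t\omega_tx_t^-(x_t^-)'$. Let $\hat h$ be the value of $h\in[0,\delta/1000]$ that minimizes the distance between
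$$\Psi(h)=\frac1n\sum_{t=1}^n\frac{\omega_th}{1-\omega_th}\qquad\text{and}\qquad \hat\Psi=\frac1n\sum_{k=2}^N\frac{\nu_k}{\nu_1-\nu_k}.$$
The two values of $\zeta$ give two linear equations in two unknowns:
$$\nu_1=\frac{\omega_{\rm in}}{1-\omega_{\rm in}\hat h}\,V_{\rm in}+\frac{\omega_{\rm out}}{1-\omega_{\rm out}\hat h}\,V_{\rm out}. \tag{2}$$
Solve them and record $V_{\rm in}+V_{\rm out}$.

**Step 3: Averaging.** For each class, average the recorded values over all pairings of both halves. Return these averages. If some step is not well defined, return the empty list.

## 3.2 Accuracy

The following is our main result.

**Theorem 1** *For every $B$ there is $\kappa>0$ with the following property. Suppose that Assumptions 1-2 hold and that $2\le N\le\kappa\delta^2T$. On an event $\mathcal E$ of probability at least $1-C/T$, the returned numbers can be indexed as $(\hat\lambda_i)_{i\in J}$, where $J\subset\{1,\dots,N\}$ contains every $i$ with $\gamma(z_i)\ge\delta$. For every $i$,*
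$$\mathrm E\left[\left(\frac{\hat\lambda_i-u_i'Su_i}{\lambda_i}\right)^4;\ \mathcal E,\ i\in J\right]\le C\,\frac{N^2}{T^4}.$$
*The constant $C$ depends only on $B$ and $\delta$.*

The semicolon restricts the expectation to the event that follows it. Components that are normal, or nearly so, may be missed. They do not disturb the estimation of the others.

Let $\lambda_{(1)}\ge\dots\ge\lambda_{(N)}$ denote sorted values. Measure the distance between two spectra by
$$\operatorname{dist}(\hat\lambda,\lambda)=\Big(\frac1N\sum_{i=1}^N\log^2\big(\hat\lambda_{(i)}/\lambda_{(i)}\big)\Big)^{1/2}.$$

**Corollary 1** *Keep the assumptions of Theorem 1, with $B$ and $\delta$ fixed. The following statements hold uniformly in $\Sigma$.*

*(a) If $\gamma(z_i)\ge\delta$, then for every $r>0$ we have $|\hat\lambda_i/\lambda_i-1|\le r/\sqrt T$ with probability at least $1-C/r^4-C/T$.*

*(b) If in addition $N/T\to0$ and the distribution of $z_i$ is fixed, then $\sqrt T(\hat\lambda_i/\lambda_i-1)$ is asymptotically normal with mean zero and variance $\mathrm E[z_i^4]-1$.*

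*(c) If $\gamma(z_i)\ge\delta$ for all $i$, then there is an event $\mathcal F$ of probability at least $1-C/T$ on which $N$ positive numbers are returned, and*
$$\mathrm E\Big[\sum_{i=1}^N\log^4\big(\hat\lambda_{(i)}/\lambda_{(i)}\big);\ \mathcal F\Big]\le\frac{CN}{T^2}.$$
*In particular, $\operatorname{dist}(\hat\lambda,\lambda)=O_P(T^{-1/2})$.*

## 3.3 Application to the Number of Factors

Part (a) gives conservative confidence intervals of relative length $O(T^{-1/2})$, even for eigenvalues in the middle of the spectrum.

Under the conditions of part (c), the largest relative error is $O_P(N^{1/4}T^{-1/2})$. Suppose that an APT test counts the eigenvalues above a given level. The count is then exactly right with probability tending to one, provided that the relative distance from the level to the spectrum is of larger order than $N^{1/4}T^{-1/2}$. The factors need not produce outliers in the sample spectrum.

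# 4 Where Ill-Posedness Remains

In this section $N/T\to c\in(0,\infty)$. The minimax risk over a family of distributions is $\inf_{\hat\lambda}\sup\mathrm E\min\{1,\operatorname{dist}(\hat\lambda,\lambda)\}$. The infimum runs over all functions of the full sample.

## 4.1 The Square Root Model

Many authors write $x=\Sigma^{1/2}z$ in place of $x=U\Lambda^{1/2}z$. Both models lead to the same Marčenko-Pastur equation. They are not equivalent for our problem.

**Theorem 2** *Let $x=\Sigma^{1/2}z$, where the coordinates of $z$ are iid with a fixed, known distribution that has mean zero, variance one and a finite fourth moment. Suppose that each coordinate is the sum of a nondegenerate normal variable and an independent variable. Then the minimax risk over matrices $\Sigma$ with eigenvalues in $[1/2,2]$ is at least $a(\log T)^{-2}$, for some $a>0$ and all large $T$.*

Take a non-normal distribution of this kind with eight moments, and a small enough $c$. The rate is at best logarithmic in the square root model, while Corollary 1 attains $T^{-1/2}$ under Assumption 1. For normal data the two models coincide, and Theorem 2 applies at every concentration.

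## 4.2 The Critical Concentration

**Theorem 3** *There are absolute constants $\delta_0,\kappa'>0$ with the following property. Fix $B\ge105$ and $0<\delta\le\delta_0$, and let $\kappa$ be as in Theorem 1. Consider all distributions that satisfy Assumptions 1-2 with identically distributed components and $\gamma(z_1)\ge\delta$.*

*(a) If $c<\kappa\delta^2$, the minimax risk is of exact order $T^{-1/2}$.*

*(b) If $c>\kappa'\delta^2$, the minimax risk is at least $a(\log T)^{-2}$, for some $a>0$ and all large $T$. This already holds for one known distribution of the components, with eigenvalues in $[1/2,2]$.*

Thus multiplying the number of observations by a constant takes the problem from no polynomial rate at all to the parametric rate.

# 5 Conclusion

Several questions are left for future research. We locate the critical concentration only up to a constant factor, and we have not optimized the constants or the power of the logarithm. The search in Step 1 examines exponentially many subsets. Auddy and Yuan (2023) give evidence that fast algorithms for independent components need about $N^2$ observations, so this cost may be unavoidable.

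With independent principal components and bounded eighth moments, ill-posedness is not intrinsic. Below a concentration of order $\delta^2$, every component at distance $\delta$ from normality has its eigenvalue estimated at the same rate as if its eigenvector were known. For small $\delta$, above a concentration of the same order, Ledoit's belief is correct in the minimax sense.

# Appendices

# A Mathematical Tools

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.

**(T1)** Let $P_n$ be the empirical measure of $n$ iid draws from $P$. For a class of sets of Vapnik-Chervonenkis dimension at most $V$, each of probability at most $p$,
$$\mathrm E\sup|P_n-P|\le C\sqrt{pV\log(e/p)/n}+CV\log(e/p)/n .$$
See Boucheron, Lugosi and Massart (2013, Theorem 13.7), applied with a larger $p$ if necessary.

**(T2)** If the matrix $Y$ has independent centered entries, then (Latała, 2005)
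$$\mathrm E\|Y\|\le C\Big[\max_i\Big(\sum_j\mathrm EY_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathrm EY_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathrm EY_{ij}^4\Big)^{1/4}\Big].$$
If the entries are bounded by $b$, then $\Pr(\|Y\|>\mathrm E\|Y\|+br)\le e^{-r^2/8}$ (Boucheron, Lugosi and Massart, 2013, Theorem 6.10).

**(T3)** If $\xi$ has independent standardized coordinates and $P$ is symmetric, then $\mathrm E(\xi'P\xi-\operatorname{tr}P)^4\le C\|P\|_F^4$. The constant depends only on a bound for the eighth moments (Bai and Silverstein, 2010, Lemma B.26).

**(T4)** With the Frobenius metric, $SO(n)$ has Ricci curvature $(n-2)/4$. If $\operatorname{Hess}G\le(n-2)/4-\rho$ with $\rho>0$, the Bakry-Émery criterion gives a logarithmic Sobolev inequality for the measure proportional to $e^G$ (Anderson, Guionnet and Zeitouni, 2010, Section 4.4 and Appendix F). Applied to the relative entropy of Haar measure, it reads
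$$\log\mathrm E\,e^G-\mathrm E\,G\le\mathrm E|\nabla G|^2/(2\rho),$$
with expectations under Haar measure.

**(T5)** Let $g,\tilde g$ be jointly normal standard vectors with cross-covariance $Q$. If $f$ is orthogonal to all polynomials of degree below $k$, then $|\mathrm Ef(g)\tilde f(\tilde g)|\le\|Q\|^k\|f\|_2\|\tilde f\|_2$. In the scalar case, for any square-integrable $f,\tilde f$, the expectation is $\sum_jc_j\tilde c_jQ^j$, where $c_j,\tilde c_j$ are their Hermite coefficients (Janson, 1997, Chapter 4).

**(T6)** A coordinate $q$ of a uniform unit vector in $\mathbb R^p$ has even moments no larger than those of a centered normal variable with variance $1/p$. Hence $\mathrm Eq^{2j}\le(j/p)^j$ and $\mathrm E\exp(pq^2/4)\le\sqrt2$.

# B Proofs

## B.1 Proposition 1

If $z$ is normal, then $s$ and $d$ are independent. Conversely, $\gamma(z)=0$ implies $\mathrm E[d^2-1\mid s]=0$. Let $\varphi$ be the characteristic function of $z$, and let dots denote derivatives. Then
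$$0=\mathrm E\big[(d^2-1)e^{\mathrm i\theta(z+\tilde z)}\big]=-\varphi\ddot\varphi+\dot\varphi^2-\varphi^2 .$$
So $\varphi(\theta)=e^{-\theta^2/2}$ on the largest interval around zero where $\varphi\neq0$. By continuity, this interval is the whole line. □

## B.2 Theorem 1

### B.2.1 Truncation

We may assume that $T$ exceeds a constant depending on $(B,\delta)$, since otherwise $\mathcal E$ can be empty. Set to zero every $z_{it}$ that exceeds $T^{3/8}$ in absolute value. This changes the sample with probability at most $NTB/T^3\le B/T$. By the Cauchy-Schwarz inequality, it changes each mean, variance and distance from normality by $O(T^{-3/2})$.

After restandardizing, the new sample satisfies Assumption 1 with the same $U$ and with eigenvalues $\lambda_i(1+o(1))$. We may therefore assume that $|z_{it}|\le2T^{3/8}$, that $\mathrm Ez_i^8\le2B$, and that $\gamma(z_i)\ge0.99\delta$ for the components that must be found.

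### B.2.2 Uniform Approximation

Fix a pairing. Let $s_t,d_t$ be its standardized sums and differences. We express half-spaces in these coordinates, and count $\mathbb R^N$ as a half-space. Put $\bar S_H=n^{-1}\sum_td_td_t'1\{s_t\in H\}$ and $\bar S_0=\bar S_{\mathbb R^N}$.

**Lemma 1** *There is $\kappa_1\in(0,1]$, depending only on $B$, such that the following holds for $\eta\in(0,1)$ and $N\le\kappa_1\eta^2n$. With probability at least $1-C(B,\eta)/n^2$, for all half-spaces $H$,*
$$\|\bar S_H-\Pr(s\in H)I-D(H)\|\le\eta,\qquad|p_H-\Pr(s\in H)|\le\eta,\qquad\max_t|d_t|^2\le\eta n. \tag{3}$$

We treat moderate and large projections separately, as in Adamczak et al. (2010). Put $c=\kappa_1\eta^2$ and $L=c^{-1/8}$. In this proof, $C$ depends only on $B$. It is enough to prove (3) with $C\sqrt c$ in place of $\eta$, and then take $\kappa_1$ small.

For unit vectors $v$, Rosenthal's inequality gives $\mathrm E(v'd)^8\le C$. The sets $\{|v'd|>r,\ s\in H\}$ are Boolean combinations of three half-spaces in $\mathbb R^{2N}$, so they form a class of dimension at most $CN$. Their probabilities are at most $p_r=\min(1,Cr^{-8})$. Let $Z_r$ be the supremum of $|P_n-P|$ over these sets, for fixed $r$.

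The empirical and true means of $\min\{(v'd)^2,L^2\}1\{s\in H\}$ differ by at most $Z=\int_0^L2rZ_r\,dr$. By (T1),
$$\mathrm EZ\le C\sqrt c\int_0^\infty r\sqrt{p_r\log(e/p_r)}\,dr+CL^2c\log(e/c)\le C\sqrt c .$$
Similarly, $\mathrm EZ_L\le Cc\log(e/c)$ and $\mathrm E\sup_H|p_H-\Pr(s\in H)|\le C\sqrt c$. By the bounded differences inequality, these three bounds also hold without the expectations, except with probability exponentially small in $n$. In particular, for every $v$, at most $k=\min(n,\lceil Cnc\log(e/c)\rceil)$ pairs have $|v'd_t|>L$.

The true contribution of large projections is $\mathrm E[(v'd)^2;|v'd|>L]\le CL^{-6}\le C\sqrt c$. It remains to show that any $k$ columns of the matrix $(d_{jt})$ have squared norm at most $Cn\sqrt c$. This also gives the last bound in (3).

Write $(d_{jt})=Y_1+Y_2$, where $Y_1$ keeps the entries of absolute value at most $L$. Both matrices have independent symmetric entries. Apply (T2) to each of the at most $(en/k)^k$ sets of $k$ columns of $Y_1$. Except with exponentially small probability, their squared norms are all at most
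$$C\big(N+k+L^2k\log(en/k)\big)\le Cnc^{3/4}\log^2(e/c)\le Cn\sqrt c .$$
The entries of $Y_2$ have variances at most $CL^{-6}$ and fourth moments at most $CL^{-4}$. So $\mathrm E\|Y_2\|\le C\sqrt n\,c^{3/8}$. They are bounded by $Cn^{3/8}$, so $\|Y_2\|^2\le Cnc^{3/4}$ except with probability $\exp(-c^{3/4}n^{1/4}/C)$. This proves the lemma. □

Set $\eta=\delta/1000$ and $\kappa=\kappa_1/(5\cdot10^6)$. Call a pairing *good* if it satisfies (3). Let $\mathcal E$ be the event that truncation changed nothing and all pairings are good. Its probability is at least $1-C/T$. From now on, $C$ may depend on $B$ and $\delta$.

### B.2.3 Search

Say that $H$ has *label* $i$ if
$$D_{ii}(H)\ge0.89\delta\qquad\text{and}\qquad D_{jj}(H)\le0.11\delta\quad(j\ne i). \tag{4}$$
The roots and correlations of Step 1 are invariant under linear changes of coordinates. Thus the $\rho_k$ are the eigenvalues of $\bar S_0^{-1/2}(\bar S_H-p_H\bar S_0)\bar S_0^{-1/2}$. For a good pairing, this matrix is within $6\eta$ of the diagonal matrix $D(H)$.

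By Weyl's inequality, every isolating half-space has a label $i$. The eigenvalue equation shows that the part of the leading unit eigenvector outside coordinate $i$ has norm at most $6\eta/(0.79\delta)<0.008$. In standardized coordinates, a multiple of $v_H$ is therefore within $0.01$ of the $i$th basis vector. So, on $\mathcal E$, two isolating half-spaces are in the same class exactly when they have the same label. Let $J$ be the set of labels found in both halves.

Suppose that $\gamma(z_i)\ge0.99\delta$. Passing to a complement if necessary, we find a half-space defined by $s_i$ alone with $D_{ii}\ge0.98\delta$. The other entries of $D$ vanish by independence, so this half-space is isolating. Some rational half-space contains the same sums, and is isolating too. Hence $i\in J$.

### B.2.4 Correction

Fix $i$ and condition on one half. Suppose that its first pairing is good and yields an isolating half-space with label $i$. Let $H$ be the first one in the list. Then $H$ and $p_H$ are fixed, and the pairs of any pairing of the other half are iid.

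Fix such a pairing and a value of $\zeta$. By scaling, assume that $\lambda_i=1$. We write $Y=O_4(r)$ if $\mathrm E[Y^4;\text{ the pairing is good}]\le Cr^4$.

Put $y_t=d_{it}$, and let $\xi_t$ be $d_t$ without coordinate $i$. Define
$$M=\frac1n\sum_t\omega_td_td_t',\qquad M_-=\frac1n\sum_t\omega_t\xi_t\xi_t',\qquad M_-^{(t)}=M_--\frac{\omega_t}n\xi_t\xi_t' .$$
We have $|\omega_t|\le2$. For a good pairing, $\|M-D(H)+\zeta I\|\le4\eta$. By (3) and (4),
$$\delta/5\le M_{ii}\le1,\qquad M_-\preceq-(\delta/5)I,\qquad M_-^{(t)}\preceq-(\delta/5)I .$$
The $\nu_k$ are the eigenvalues of $\Lambda^{1/2}M\Lambda^{1/2}$. By the law of inertia, $\nu_1>0>\nu_2$.

Let $\Lambda_-$ be $\Lambda$ without row and column $i$. For $\tau>0$, put $R(\tau)=(\tau\Lambda_-^{-1}-M_-)^{-1}$, and define $R_t(\tau)$ in the same way from $M_-^{(t)}$. Then $0\preceq R\preceq(5/\delta)I$. The Schur complement formula gives
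$$\nu_1=M_{ii}+m'R(\nu_1)m,\qquad m=\frac1n\sum_t\omega_ty_t\xi_t. \tag{5}$$
Since $D(H)$ is diagonal, $|m|\le4\eta$. So $\nu_1$ lies in $\mathcal I=[\delta/5,2]$. On this interval,
$$0\preceq-\dot R=R\Lambda_-^{-1}R\preceq R/\tau\preceq(25/\delta^2)I ,$$
because $\tau\Lambda_-^{-1}\preceq R^{-1}$. The same bounds hold for $R_t$. None of them depends on $\Lambda$. To handle the random argument $\nu_1$, we use
$$\sup_{\mathcal I}|G|\le|G(2)|+\int_{\mathcal I}|\dot G(\tau)|\,d\tau. \tag{6}$$

Put $Q_{rt}=\omega_r\omega_t\,\xi_r'R\xi_t/n$. Equation (5) says that, at $\tau=\nu_1$,
$$\nu_1=\frac1n\sum_t(\omega_t+Q_{tt})y_t^2+G(\tau),\qquad G(\tau)=\frac1n\sum_{r\ne t}Q_{rt}y_ry_t. \tag{7}$$

*Off-diagonal terms.* Condition on all $s_t$, $\xi_t$ and $|y_t|$. By the exchange argument of Section 2.3, the signs of the $y_t$ are independent and uniform. The conditioning determines $Q$ and the event
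$$\mathcal A=\Big\{M_-\preceq-(\delta/5)I,\ \Big\|\frac1n\sum_t\xi_t\xi_t'\Big\|\le2\Big\},$$
which holds whenever the pairing is good. On $\mathcal A$, the matrix $Q$ is positive semidefinite with $\|Q\|\le C$. So $(Q^2)_{tt}\le CQ_{tt}\le C|\xi_t|^2/n$, and
$$\frac1{n^2}\sum_{r\ne t}Q_{rt}^2y_r^2y_t^2\le\frac1{n^2}\sum_t(Q^2)_{tt}\,y_t^4\le\frac C{n^3}\sum_t|\xi_t|^2y_t^4 .$$
Since $\xi_t$ and $y_t$ are independent, the right side has $L^2$ norm at most $CN/n^2$. Apply (T3) to the signs. This gives $\mathrm E[G(\tau)^4;\mathcal A]\le CN^2/n^4$. The same argument applies to $\dot G$, with $-\dot R$ in place of $R$. By (6), $G(\nu_1)=O_4(\sqrt N/n)$.

*Diagonal terms.* Put $h_t=\xi_t'R_t\xi_t/n$ and $h=\operatorname{tr}R/n$. For a good pairing, $0\le h_t\le0.005$ and $0\le h\le5N/(\delta n)\le\eta$. The Sherman-Morrison formula gives
$$\frac1n\xi_t'R\xi_t=\frac{h_t}{1-\omega_th_t},\qquad\omega_t+Q_{tt}=\frac{\omega_t}{1-\omega_th_t}. \tag{8}$$
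Let $\Delta_t=\sup_{\mathcal I}|h_t-\operatorname{tr}R_t/n|$ if $M_-^{(t)}\preceq-(\delta/5)I$, and $\Delta_t=0$ otherwise. The vector $\xi_t$ is independent of $M_-^{(t)}$. Hence (T3) and (6) give $\mathrm E\Delta_t^4\le CN^2/n^4$. Also, $\Delta_t$ is independent of $y_t$.

Since $R-R_t$ has rank at most one, a good pairing satisfies $|h_t-h|\le\Delta_t+C/n$ throughout $\mathcal I$. From now on, evaluate everything at $\tau=\nu_1$. By Minkowski's inequality,
$$\frac1n\sum_t|h_t-h|\,(1+y_t^2)=O_4(\sqrt N/n). \tag{9}$$

*Estimation of $h$.* Let $\mu_1,\dots,\mu_{N-1}$ be the eigenvalues of $\Lambda_-^{1/2}M_-\Lambda_-^{1/2}$. They are negative and interlace the $\nu_k$. By (8),
$$\sum_t\frac{\omega_th_t}{1-\omega_th_t}=\operatorname{tr}(M_-R)=\sum_k\frac{\mu_k}{\nu_1-\mu_k}.$$
The function $\mu\mapsto\mu/(\nu_1-\mu)$ increases from $-1$ to $0$ on the negative axis. So the last sum is within one of $n\hat\Psi$. By (9), $\Psi(h)-\hat\Psi=O_4(\sqrt N/n)$.

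The average weight is at most $-\zeta+2\eta$, which implies $\dot\Psi\le-\delta/5$ on $[0,\eta]$. Therefore
$$|\hat h-h|\le(10/\delta)\,|\Psi(h)-\hat\Psi|=O_4(\sqrt N/n).$$
Combine this with (7)-(9) and the bound $n^{-1}\sum_ty_t^2\le2$:
$$\nu_1=\frac1n\sum_t\frac{\omega_t}{1-\omega_t\hat h}\,y_t^2+O_4(\sqrt N/n).$$

Thus the sums of $y_t^2/n$ over the pairs inside and outside $H$ satisfy both equations (2), up to $O_4(\sqrt N/n)$. If both values of $\hat h$ were zero, the determinant of the system would have absolute value $\delta/3$. Each coefficient differs from that case by at most $4.1\eta$, so the determinant has absolute value at least $\delta/4$. The recorded value is therefore
$$\frac1n\sum_ty_t^2+O_4(\sqrt N/n).$$

### B.2.5 Averaging

The average of half the squared difference over all pairs is the sample variance. By Minkowski's inequality, on $\mathcal E\cap\{i\in J\}$ the ratio $\hat\lambda_i/\lambda_i$ is within $C\sqrt N/n$ in $L^4$ of $(v_1+v_2)/2$. Here $v_1,v_2$ are the sample variances of $z_i$ in the two halves.

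Let $\bar z_1,\bar z_2$ be the corresponding means. The sample variance of all $4n$ values equals
$$\frac{v_1+v_2}2+\frac{n(\bar z_1-\bar z_2)^2-(v_1+v_2)/2}{4n-1}.$$
The second term is $O(1/T)$ in $L^4$. So is the effect of restoring the discarded observations, after which the sample variance is $u_i'Su_i/\lambda_i$. □

## B.3 Corollary 1

By (T3), $\mathrm E(u_i'Su_i/\lambda_i-1)^4\le C/T^2$. Theorem 1 then gives $\mathrm E[(\hat\lambda_i/\lambda_i-1)^4;\mathcal E,i\in J]\le C/T^2$. Part (a) follows from Markov's inequality. Part (b) follows from Theorem 1 and the central limit theorem for a sample variance.

For part (c), let $\mathcal F$ be the part of $\mathcal E$ where $|\hat\lambda_i/\lambda_i-1|\le1/2$ for all $i$. A union bound gives $\Pr(\mathcal F)\ge1-C/T$. On $\mathcal F$, we have $|\log(\hat\lambda_i/\lambda_i)|\le2|\hat\lambda_i/\lambda_i-1|$. Finally, sorting two sequences cannot increase the sum of the fourth powers of their differences. □

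## B.4 Theorem 2

Put $m=\lceil\log T\rceil$ and $n=\lfloor N/2\rfloor$. Let $\alpha=\alpha_0/m$, where $\alpha_0$ is a small constant. For $j=1,\dots,m$, define
$$b_j=\cos(2j\pi/m),\qquad\tilde b_j=\cos((2j+1)\pi/m).$$
The vectors $b$ and $\tilde b$ have the same power sums in every degree below $m$. This is because averaging over $m$ equally spaced angles integrates trigonometric polynomials of those degrees exactly.

**Lemma 2** *Let $p=n+m$. Let $W$ be a fixed $p\times T$ matrix with $\|W\|^2\le C_0T$, where $C_0\ge1$. Let $G$ have iid standard normal entries, and let $O$ be an independent uniform $p\times m$ orthonormal frame. If $\alpha_0$ is small enough in terms of $(c,C_0)$ and $T$ is large, the distributions of*
$$\big(I+O\operatorname{diag}(a)O'\big)^{-1}(W+G)$$
*for $a=e^{-2}\alpha b$ and $a=e^{-2}\alpha\tilde b$ are within $3T^{-2}$ in total variation.*

For symmetric $P$, let $L_P$ be the likelihood ratio of $(I+P)^{-1}(W+G)$ with respect to $W+G$. It extends to an $L^2$-valued holomorphic function of small complex symmetric $P$. Put
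$$\Theta=I+P_1+P_2,\qquad V=\Theta^{-1}(P_1P_2+P_2P_1)\Theta^{-1},\qquad\Gamma=WW'/T.$$
Note that $(I+P_1)^2+(I+P_2)^2-I=\Theta(I-V)\Theta$. A normal integral then gives $\mathrm E[L_{P_1}L_{P_2}]=e^{T\Phi}$, where
$$\Phi=\operatorname{tr}\log(I+\Theta^{-1}P_1P_2)-\tfrac12\operatorname{tr}\log(I-V)+\tfrac12\operatorname{tr}\big[\Gamma\big((I-V)^{-1}-I\big)\big].$$

Take $a\in\mathbb C^m$ with $\max_j|a_j|\le\alpha$. Let $P_1=O_1\operatorname{diag}(a)O_1'$ and $P_2=O_2\operatorname{diag}(\bar a)O_2'$, with independent frames. Put $Q=O_1'O_2$ and $\tilde Q=O_1'\Gamma O_2/C_0$.

Expand $\Phi$ in words in the letters $P_1,P_2$. The absolute coefficients of the words of length $j$ sum to at most $C^j$, and every word contains both letters. Going around the trace, we therefore pass between the two frames at least twice. Each passage contributes $Q$, $C_0\tilde Q$, or a transpose. Bounding two of these factors in Frobenius norm and the rest in operator norm gives
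$$|\Phi|\le C\alpha^2\big(\|Q\|_F^2+\|\tilde Q\|_F^2\big).$$
Given $O_1$, each of these $2m^2$ entries is distributed as a coordinate $q$ of a uniform unit vector, times a factor at most one. Let $\mathcal L_a=\mathrm E_O\,L_{O\operatorname{diag}(a)O'}$. By convexity and (T6), for small $\alpha_0$,
$$\|\mathcal L_a\|_2^2=\mathrm E\,e^{T\Phi}\le\mathrm E\exp(2C\alpha_0^2Tq^2)\le\sqrt2 .$$

The function $\mathcal L_a$ is symmetric in $a$. Its Taylor term of degree $j$ thus depends only on the power sums of degree at most $j$. It follows that $w\mapsto\mathcal L_{w\alpha b}-\mathcal L_{w\alpha\tilde b}$ vanishes to order $m$ at zero. Its norm is at most $3$ on the unit disk. By the Schwarz lemma, its norm at $w=e^{-2}$ is at most $3e^{-2m}\le3T^{-2}$. This proves the lemma. □

Define two spectra. The first has $\lfloor(N-n)/m\rfloor$ groups, each made of the $m$ numbers $(1+e^{-2}\alpha b_j)^{-2}$. Its other eigenvalues equal one. The second uses $\tilde b$ in place of $b$. All these eigenvalues tend to one uniformly.

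A positive fraction of the $b_j$ lie in $[1/4,1/2]$. For large $m$, each of them is at distance at least $1/m$ from zero and from every $\tilde b_k$. Hence the distance between the two spectra is at least a constant times $\alpha/m$, which is of order $(\log T)^{-2}$.

Under each spectrum, draw the eigenvectors from Haar measure. Up to a known factor, the data matrix is $\Sigma^{1/2}(W+G)$, where $W$ has iid centered entries with finite fourth moment. Reveal $W$ to the statistician. By (T2) and Markov's inequality, $\|W\|^2\le C_0T$ with probability at least $1/2$ for some $C_0$.

On this event, change the groups one at a time. For each change, condition on all eigenvectors except those of the group and of $n$ unit eigenvalues. The latter span a known subspace of dimension $n+m$. The data orthogonal to this subspace are unaffected by the change, and are independent of the data inside it. Lemma 2 applies inside it.

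The total variation distance between the two mixtures is therefore at most $1/2+3N/T^2$. Le Cam's two-point inequality completes the proof. For later use, note that the distance tends to zero for normal data, where $W=0$. □

## B.5 Theorem 3

Fix a nonzero, even, smooth, compactly supported function $f$ that is orthogonal, under the standard normal distribution, to all polynomials of degree below $16$. Scale it so that $f$ and its first two derivatives are bounded by one. For $\varepsilon$ below a small absolute constant, let $\mu_\varepsilon$ have density $\ell=1+\varepsilon f$ with respect to the standard normal. Its first fifteen moments are normal, so its eighth moment is $105$.

Under $\mu_\varepsilon$, the expectation in Definition 1 equals
$$\varepsilon\,\mathrm E\big[\ddot f\big((s+d)/\sqrt2\big)\,1\{s>b\}\big]+O(\varepsilon^2),$$
where $s,d$ are now independent standard normals and we have integrated by parts twice in $d$. Convolution with a normal density is injective, so the coefficient of $\varepsilon$ is nonzero for some $b$. For $\delta\le\delta_0$, we can thus take $\varepsilon$ equal to an absolute constant times $\delta$ and obtain $\gamma\ge\delta$.

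### B.5.1 Part (a)

The upper bound is Corollary 1(c). For the lower bound, use $\mu_\varepsilon$, $U=I$ and $\lambda_i=4^i\exp(\theta_ia/\sqrt T)$ with $\theta\in\{0,1\}^N$. The scale family of $\mu_\varepsilon$ has finite Fisher information. So, for a small constant $a$, changing one $\theta_i$ moves the distribution of the sample by at most $1/2$ in total variation. The loss is at least $N^{-1}\sum_i\min\{1,|\log(\hat\lambda_{(i)}/\lambda_{(i)})|\}$. Assouad's lemma gives a lower bound of order $T^{-1/2}$. □

### B.5.2 Part (b)

Keep $n=\lfloor N/2\rfloor$. Then $T=O(n)$, and by choosing $\kappa'$ large we make $\varepsilon^2T/n$ smaller than any given absolute constant. We show that the non-normal components can be replaced by normal ones.

**Lemma 3** *Let $Z$ be $n\times T$ with iid entries from $\mu_\varepsilon$, and let $O$ be an independent Haar element of $SO(n)$. The total variation distance between $OZ$ and a standard normal matrix tends to zero.*

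Put $L(g)=\prod_{j\le n}\ell(g_j)$, $K(O)=\mathrm E[L(g)L(Og)]$ and $F=\log K$, where $g$ is standard normal. The chi-square divergence is $\mathrm E\,e^{TF(O)}-1$.

*The Hessian of $F$ is small.* Let $A$ be antisymmetric. Put $\psi=\dot\ell/\ell$, applied coordinatewise; it is odd and $|\dot\psi|\le3\varepsilon$. We have
$$K(Oe^{(b-a)A})=\mathrm E\big[L(e^{aA}g)\,L(Oe^{bA}g)\big].$$
Take the mixed derivative of the logarithm at $a=b=0$. The second derivative of $F$ along the geodesic $Oe^{tA}$ is then
$$-\operatorname{Cov}\big(\psi(g)'Ag,\ \psi(Og)'OAg\big),$$
computed under the normal distribution reweighted by $L(g)L(Og)$.

This distribution is even, and the Hessian of its negative log-density is at least $(1-6\varepsilon)I\succeq I/2$. It therefore satisfies the Poincaré inequality $\operatorname{Var}Y\le2\mathrm E|\nabla Y|^2$. Applied to the coordinates of $Ag$ and $A'\psi(g)$, which have mean zero, this gives
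$$\mathrm E|Ag|^2\le2\|A\|_F^2,\qquad\mathrm E|A'\psi(g)|^2\le18\varepsilon^2\|A\|_F^2.$$
The gradient of $\psi(g)'Ag$ is $\operatorname{diag}(\dot\psi(g))Ag+A'\psi(g)$. So its variance is at most $C\varepsilon^2\|A\|_F^2$. The other variable is treated in the same way, in the coordinates $Og$. Hence $\|\operatorname{Hess}F\|\le C\varepsilon^2$, with $C$ absolute.

Apply (T4) to $TF$ with $\rho=n/8$. Integration by parts gives $\mathrm E|\nabla F|^2=-\mathrm E[F\Delta F]\le Cn^2\mathrm E|F|$. Also $|F|\le n$, which implies $|F|\le2n|K-1|$. Therefore
$$\log\mathrm E\,e^{TF}\le T\,\mathrm E|F|+\frac{4T^2}n\mathrm E|\nabla F|^2=O(n^4)\,\mathrm E|K-1|. \tag{10}$$

*$K$ is close to one.* Expand $L=\sum_I\varepsilon^{|I|}f_I$ over subsets $I$ of the coordinates. The functions $f_I=\prod_{j\in I}f(g_j)$ are orthogonal and have norm at most one. For nonempty $I,J$ with $r=\max(|I|,|J|)$, (T5) gives
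$$|\mathrm Ef_I(g)f_J(Og)|\le\|O_{JI}\|^{16r}.$$
If exactly one of the sets is empty, the expectation is zero.

The norm of the submatrix $O_{JI}$ is at most twice the maximum of $u'Ov$ over two nets with at most $9^r$ points each. By (T6), $\mathrm E\|O_{JI}\|^{16r}\le(Cr/n)^{8r}$. There are at most $(en/r)^{2r}$ pairs $(I,J)$ for each $r$. For a small absolute constant $\beta$, the terms with $1\le r\le\beta n$ thus contribute at most
$$\sum_{1\le r\le\beta n}(Cr/n)^{6r}=O(n^{-6})$$
to $\mathrm E|K-1|$. By orthogonality and the Cauchy-Schwarz inequality, the terms with $r>\beta n$ contribute at most $2^{n+1}\varepsilon^{\beta n}$. This is exponentially small once $\varepsilon^\beta\le1/4$. So (10) tends to zero, which proves the lemma. □

**Lemma 4** *Stack $n$ standard normal rows of length $T$ on one more independent row, and multiply on the left by an independent Haar orthogonal matrix. Let the extra row be $\sqrt\lambda$ times an iid sample, either from $\mu_\varepsilon$ or from the standard normal. Uniformly for $\lambda$ close enough to one, the two resulting distributions are within $O(n^{-3})$ in total variation.*

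Let $\ell_1,\ell_2$ be the densities of an entry of the extra row with respect to the standard normal. For $\lambda$ close to one, $\|\ell_j-1\|_2^2\le2\varepsilon^2$. Their Hermite coefficients $c_{j,r}$ vanish for $r=1$ and agree for $r<16$. Put $K_{jk}(q)=\sum_rc_{j,r}c_{k,r}q^r$. For $|q|\le1$,
$$|K_{jk}(q)|\le1+2\varepsilon^2q^2,\qquad|K_{jk}(q)-K_{22}(q)|\le4\varepsilon^2q^{16}.$$
Let $q$ be a coordinate of a uniform unit vector in $\mathbb R^{n+1}$. By (T5), the squared $L^2$ distance between the two likelihood ratios is
$$\mathrm E\big[K_{11}(q)^T-2K_{12}(q)^T+K_{22}(q)^T\big]\le12\varepsilon^2T\,\mathrm E\big[q^{16}e^{2\varepsilon^2Tq^2}\big].$$
By the Cauchy-Schwarz inequality and (T6), this is $O(n^{-7})$. This proves the lemma. □

Now take either spectrum from Appendix B.4. Let $X=U\Lambda^{1/2}Z$, with $U$ Haar orthogonal and the entries of $Z$ drawn from $\mu_\varepsilon$. Given $X'X=Z'\Lambda Z$, the distribution of $X$ does not depend on $\Lambda$ or on the distribution of $Z$. Moreover, $Z'\Lambda Z$ is a sum of independent contributions from the rows of $\Lambda^{1/2}Z$, and rotating a block of these rows does not change its contribution.

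By Lemma 3, we can replace $n$ rows with eigenvalue one by normal rows, at a cost $o(1)$ in total variation. By Lemma 4, we can then replace the other rows one at a time, at a total cost $O(Nn^{-3})$.

Under each spectrum, $X$ is thus within $o(1)$ of its normal counterpart. By Appendix B.4, the two normal counterparts are within $o(1)$ of each other, while the distance between the spectra is at least of order $(\log T)^{-2}$. Le Cam's two-point inequality completes the proof. □
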